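\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}
\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ {\bf #1}\ }
\allowdisplaybreaks

\title{Gradient Descent Turns Attention into the Oracle Anisotropic Kernel for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
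When regression tasks share an unknown $r$-dimensional subspace of $\RR^D$, a transformer can solve them in context by implementing a kernel smoother that ignores the other directions. The existing guarantee concerns a global minimizer of a nonconvex loss, and leaves open whether training finds this kernel. We prove that it does for a softmax head with tied query and key matrices. Plain gradient descent on $\tilde O(nD^2)$ prompts of length $n$, started from a data-independent matrix, learns the subspace, its dimension and the optimal bandwidth in $\tilde O(n^2D)$ steps. The trained head attains the minimax rate $n^{-2\alpha/(2\alpha+r)}$ up to a logarithmic factor. The inputs may follow any bounded distribution perturbed by Gaussian noise. The tasks may follow any distribution on a $C^2$ ball, or a rough distribution of Mat\'ern type with smoothness $\alpha<2$. For Gaussian inputs and stationary tasks, a warm-up with weight decay makes the required prompt length and the error bound independent of $D$. We also show that H\"older smoothness alone is insufficient: for every $\alpha<2$ there is a task distribution on which gradient descent stays polynomially worse than the global minimizer forever. The proofs rest on the fact that the error caused by a finite prompt acts as a log-determinant barrier.
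\end{abstract}

\section{Introduction}

A pretrained transformer \cite{Vaswani} can solve a new prediction problem from examples placed in its prompt \cite{Brown,Garg}. One explanation of this ability, called in-context learning (ICL), is that softmax attention is a kernel smoother whose kernel is chosen during pretraining. The explanation requires two facts. A good kernel must be representable by the query and key matrices, and training must find it.

The first fact is well understood. Transformers that minimize the empirical risk attain nearly minimax nonparametric rates on smoothness classes and on manifolds \cite{KimMinimax,Shen25,Ching,Seo}. Shen, Cloninger, Lai and Liao \cite{Source} considered multi-index tasks $f(x)=g(U^\top x)$, where the link $g$ changes between tasks and $U\in\RR^{D\times r}$ is shared. They observed that trained attention scores are strongly correlated with the oracle kernel $\exp(-|U^\top(x-x')|^2/h^2)$. For $\alpha$-H\"older links with $\alpha\le1$, they proved that a global empirical risk minimizer attains the rate $n^{-2\alpha/(2\alpha+r)}$ from about $n^{2+4\alpha/(2\alpha+r)}D^4$ prompts. The transformer in their proof is built from $U$ and $h$. They leave open whether gradient-based training recovers it.

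Much of the work on training concerns linear regression \cite{Zhang,Goel}; mean-field dynamics for nonlinear features are studied in \cite{KimSuzuki}. Two results are close to the present question. Collins et al.\ \cite{Collins} describe minimizers of the population loss of a softmax head. They bound the width of its window and, for linear tasks, show that it projects onto the shared subspace. Oko et al.\ \cite{Oko} obtain a prompt length essentially independent of $D$ for polynomial single-index tasks with Gaussian inputs. They take one gradient step on a feed-forward layer and then solve a convex problem for a linear attention layer. Neither work shows that training an attention kernel yields a nonparametric rate in dimension $r$.

The question also has a history in statistics. Weinberger and Tesauro \cite{WT} proposed gradient descent on the metric of a Nadaraya--Watson estimator. Conn and Li \cite{ConnLi} proved the multi-index rate for the global minimizer of the cross-validation loss. For kernel ridge regression with a learned metric, Chen et al.\ \cite{Chen} analyze global minimizers and ask whether stationary points recover the subspace. Li and Ruan \cite{LiRuan} show that the population gradient flow has stationary limit points and suppresses independent Gaussian noise variables. Bietti et al.\ \cite{Bietti} prove convergence of a population flow on the Grassmannian for Gaussian inputs, with the link fitted exactly. The subspace can also be found by dedicated procedures that estimate gradients of $f$ \cite{Hristache,Zhu}.

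We answer the question of \cite{Source} for one attention head trained on the same squared loss. Our contributions are the following.
\begin{itemize}
\item Below a constant level, the risk has no stationary point that is worse than the global minimum by more than a constant factor (Proposition~\ref{prop:land}). Consequently, gradient descent without regularization learns the oracle kernel and attains its rate (Theorem~\ref{thm:main}). It is not given $U$, $r$, $\alpha$ or the noise level. The irrelevant coordinates may depend on the relevant ones.
\item For Gaussian inputs and stationary tasks, a head of any fixed dimension $k>r$ can be trained from zero, with a prompt length and an error bound that do not depend on $D$ (Theorem~\ref{thm:dim}).
\item For $\alpha<2$ these results assume a regular spectrum, and some such assumption is necessary. There is a fixed distribution on a H\"older ball for which gradient descent achieves at best the exponent $2\alpha/(4+r)$, even with infinitely many tasks (Theorem~\ref{thm:trap}).
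\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:setup} give the notation and the model. Section~\ref{sec:kernel} introduces coordinates on the set of kernels, and Section~\ref{sec:error} estimates the three sources of error together with their derivatives. Sections~\ref{sec:main}--\ref{sec:trap} prove the three theorems, and Section~\ref{sec:concl} discusses limitations. The lemmas are proved in Appendix~\ref{app}.

\section{Preliminary and Notation}\label{sec:prelim}

\begin{definition}[H\"older Ball]
For $0<\alpha\le1$, $C^\alpha(L)$ is the set of $g:\RR^r\to\RR$ with $|g|\le L$ and $|g(z)-g(z')|\le L|z-z'|^\alpha$. For $1<\alpha\le2$, we require $|g|,|\nabla g|\le L$ and $|\nabla g(z)-\nabla g(z')|\le L|z-z'|^{\alpha-1}$.
\end{definition}

\begin{definition}[Attention Head]
Let $Q\in\RR^{k\times D}$. Given a context $(x_i,y_i)_{i\le n}$ and a query $x=x_{n+1}$, the head outputs
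\begin{equation}\label{eq:head}
\rmT_Q=\sum_{i=1}^np_iy_i,\qquad p_i=\frac{K_i}{1+\sum_{j=1}^nK_j},\qquad K_i=e^{-|Q(x_i-x)|^2/2}.
\end{equation}
\end{definition}

This is softmax self-attention over all $n+1$ tokens, with distance scores and tied query and key matrices \cite{KPM}. The $1$ in the denominator comes from the query token, whose label is set to zero. For $Q=\sqrt2\,U^\top/h$ we obtain the estimator constructed in \cite{Source}, except that the query token is not masked.

\medskip\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for operator and Hilbert space norms. Let $P=UU^\top$ and $P^\perp=I-P$. The derivative in a direction $E$ is $\partial_E$. Unless stated otherwise, constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on the input distribution, the task distribution and the noise level.

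\section{Problem Setup}\label{sec:setup}

\subsection{In-Context Learning and Pretraining}

\begin{setting}\label{set}
A prompt consists of i.i.d.\ inputs $x_1,\dots,x_{n+1}$ with density $\rho$ and labels $y_i=f(x_i)+\epsilon_i$. The task $f\sim\rho_f$, the inputs and the noises $\epsilon_i\sim N(0,\sigma^2)$ are independent, and $\sigma>0$. We observe $\Gamma\ge3$ independent prompts.
\end{setting}

The generalization error and the empirical risk are
\[
\cR(Q)=\EE\big(\rmT_Q-f(x_{n+1})\big)^2,\qquad
\hat\cR(Q)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\big(\rmT_Q^\gamma-y_{n+1}^\gamma\big)^2 .
\]
We train by gradient descent,
\begin{equation}\label{eq:gd}
Q_{j+1}=Q_j-\beta\nabla\hat\cR(Q_j),
\end{equation}
where the sample size and step size satisfy
\begin{equation}\label{eq:size}
\Gamma\ge nD^2\Lambda^4,\qquad 0<\beta\le\frac1{D\Lambda^4},\qquad\Lambda:=\log\Gamma .
\end{equation}

\subsection{Inputs and Tasks}

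\begin{assumption}[Input Distribution]\label{as:x}
$\rho(x)=\exp(-x^\top\Sigma^{-1}x/2+\psi(x))$, where $\Sigma\succ0$ and $\psi\in C^3$ has bounded derivatives of orders one, two and three.
\end{assumption}

This holds for the sum of an arbitrary bounded random vector and an independent $N(0,\Sigma)$ vector, because the derivatives of $\psi$ are then cumulants of bounded variables.

\begin{assumption}[Task Distribution]\label{as:f}
$f(x)=g(U^\top x)$, where $U^\top U=I_r$, $r\ge1$, and the variables $g(z)$ have uniformly bounded sub-Gaussian norms. The subspace is minimal: there is no $w\ne0$ with $g(z+\lambda w)=g(z)$ almost surely for all $z,\lambda$. One of the following holds.
\begin{itemize}
\item[(S)] $\alpha=2$, and the map $z\mapsto g(z)\in L^2(\rho_f)$ is $C^2$ and bounded, with bounded derivatives.
\item[(R)] $0<\alpha<2$, and
$\EE[g(z)g(z')]=\EE[g_0(z)g_0(z')]+\int\cos(\xi\cdot(z-z'))\,\nu(\xi)\,d\xi$.
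Here $g_0$ has the regularity in (S) and $\nu\ge0$ is integrable. For some $\xi_0\ge1$ and $c_0\in(0,1]$, on $|\xi|\ge\xi_0$ the function $\nu$ is $C^1$ and
\[
\nu(\xi)\asymp|\xi|^{-2\alpha-r},\qquad \xi\cdot\nabla\nu(\xi)\le-(r+c_0)\nu(\xi).
\]
\end{itemize}
\end{assumption}

Minimality only defines $U$, since unused directions can be discarded. Case (S) includes every distribution on a bounded subset of $C^2$, and Gaussian processes with squared exponential covariance. Case (R) includes Mat\'ern processes of smoothness $\alpha$. It also includes $g(z)=\sum_{j\ge0}2^{-\alpha j}\cos(2^j\xi_j\cdot z+\phi_j)$, with independent uniform phases and independent $\xi_j$ of density proportional to $|\xi|^{-2\alpha-r}$ on $1\le|\xi|\le2$. For $\alpha\ne1$ these functions lie in a fixed H\"older ball.

The oracle bandwidth is
\begin{equation}\label{eq:h}
h=\big((\log n)^{r/2}/n\big)^{1/(2\alpha+r)} .
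\end{equation}
Up to the logarithm, $h^{2\alpha}$ is the minimax rate on $C^\alpha(L)$ for a learner who knows $U$ \cite{Stone}.

\section{Attention as a Trainable Kernel}\label{sec:kernel}

From now on $\Sigma=I$. Indeed, whitening preserves the assumptions and replaces $Q$ by $Q\Sigma^{1/2}$. This changes the conclusions of Theorem~\ref{thm:main}, and the gradient and Hessian bounds used to analyze \eqref{eq:gd}, only by constant factors.

We regard $F(x):=f(x)$ as an element of the Hilbert space $\cH=L^2(\rho_f)$. The risk depends on the tasks only through the inner products $\langle F(x),F(x')\rangle$. Since $\min(1,s^2)\le s^\alpha$, Assumption~\ref{as:f} gives
\begin{equation}\label{eq:mod}
F\not\equiv0,\qquad\|F(x)\|\lesssim1,\qquad\|F(x)-F(x')\|\lesssim|P(x-x')|^{\alpha/2}.
\end{equation}

We describe a kernel by the matrix
\[
S=(I+Q^\top Q)^{-1}\in\cS:=\{0\preceq S\preceq I\}.
\]
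The set $\cS$ is compact and convex, and contains kernels that are infinitely narrow or infinitely wide in some directions. Derivatives at its boundary are understood as limits from the interior. Completing a square shows that the probability measure $\mu(dx')\propto e^{-|Q(x'-x)|^2/2}\rho(x')\,dx'$ is the law of
\begin{equation}\label{eq:mu}
x'=x+\Delta,\qquad\Delta=-Sx+S^{1/2}\zeta,\qquad\zeta\text{ with density}\propto e^{-|\zeta|^2/2+\psi(x')} .
\end{equation}
This defines $\mu=\mu_{S,x}$ for all $S\in\cS$. We split the risk as $\cR=B+V$, where
\[
b(S)(x)=\EE_\mu F(x')-F(x),\qquad B=\|b\|^2_{L^2(\rho;\cH)},\qquad V:=\cR-B.
\]
Thus $B$ is the error with an infinite prompt and $V$ is the cost of a finite one. They will be measured by
\[
\eta=\|SP\|,\qquad t_+=\lambda_{\max}(U^\top SU),\qquad t_-=\lambda_{\min}(U^\top SU),
\]
\[
N_0=n\sqrt{\det S},\qquad\ell=\log N_0,\qquad v=\frac1{N_0\sqrt{\det(S+I/\ell)}} .
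\]
Here $t_\pm$ are the extreme squared bandwidths within the subspace, and $\eta\ge t_+$ also records misalignment with it. The number $N_0$ is the effective number of attended tokens. For $\ell\ge1$,
\begin{equation}\label{eq:v}
n^{-1}\le n^{-1}\|S^{-1/2}\|\le N_0^{-1}\lesssim v\le\ell^{D/2}e^{-\ell}.
\end{equation}
The relative size of a symmetric direction $E$ is $\kappa(E)=\|S^{-1/2}ES^{-1/2}\|\ge\|E\|$.

\section{Error Analysis for the Risk and Its Gradient}\label{sec:error}

\subsection{Statistical Error of Pretraining}

Let $\hat L=\hat\cR-\Gamma^{-1}\sum_\gamma(\epsilon_{n+1}^\gamma)^2$, which has mean $\cR$ and the same derivatives as $\hat\cR$.

\begin{lemma}\label{lem:stat}
Let $\partial$ denote the derivative in a direction $\dot Q$ with $\|\dot Q\|_F=1$. Then $|\partial^j\cR|\lesssim(\log n)^{j+1}$ for $j=1,2$. Under \eqref{eq:size} and for large $n$, the following hold for all such $\dot Q$ on an event $\mathcal E$ of probability at least $1-1/\Gamma$.
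\begin{itemize}
\item[(a)] $\hat\cR(0)\lesssim1$, and $|\partial^j\hat\cR(Q)|\lesssim D^{j/2}\Lambda^{j+1}$ for all $Q$ and $j=1,2,3$.
\item[(b)] For $\|Q\|_F\le n^2$,
\[
|\hat L-\cR|\lesssim\frac{\cR+1/n}\Lambda,\qquad
|\partial\hat L-\partial\cR|\lesssim\frac1\Lambda\Big(\frac1n+\sqrt{\frac{\EE(\partial\rmT_Q)^2}n}\Big),
\]
and $|\partial^j\hat L-\partial^j\cR|\lesssim n^{-1/2}\log^3n$ for $j=1,2$.
\end{itemize}
The constants depend only on $k$, $\sigma$, and the sub-Gaussian norms of $g(z)$ and of unit linear functionals of $x$.
\end{lemma}

\subsection{Error Induced by a Finite Prompt}

\begin{lemma}\label{lem:var}
Assume Assumption~\ref{as:x} and \eqref{eq:mod}. There are $\ell_0\ge1$ and $t_0,\varepsilon_1>0$ such that $\cR\le\varepsilon_1$ implies $\ell\ge\ell_0$, and the following hold whenever $\ell\ge\ell_0$.
\begin{itemize}
\item[(a)] $\cR\asymp B+v$.
\item[(b)] For symmetric $E$, $|\partial_EV|\lesssim\kappa(E)v$ and $\EE(\partial_E\rmT)^2\lesssim\|\partial_Eb\|^2+\kappa(E)^2v$.
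\item[(c)] If $t_+\le t_0$ and $W\succeq0$, then $\partial_WV\le-cv\tr(S^{-1}W)+Cv\tr W$.
\end{itemize}
Except for $\varepsilon_1$, the constants depend on $F$ only through the constants in \eqref{eq:mod}.
\end{lemma}

It is classical that the variance of a kernel smoother is inversely proportional to the volume of its window. Part (c) is a differential version, valid however elongated the window is. It says that $V$ pushes $S$ outward like the barrier $-v\log\det S$.

\subsection{Approximation Error of the Kernel}

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{as:x} and~\ref{as:f}, the following hold for $0\prec S\preceq I$.
\begin{itemize}
\item[(a)] $\eta^2+t_+^\alpha\lesssim B\lesssim t_+^{\alpha/2}$. The upper bound needs only \eqref{eq:mod}.
\item[(b)] $\|\partial_Eb\|^2\lesssim B$ if $E$ is $P^\perp$, $SP+PS$, $PSP$, or $SXS$ with $X$ symmetric and $\|X\|\le1$. Also $\|\partial_{t_-P}b\|^2\lesssim t_-^\alpha$.
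\item[(c)] There are constants $\theta,\eta_0\in(0,1]$ such that $\partial_{SP+PS-\theta PSP}B\ge cB$ when $\eta\le\eta_0$.
\item[(d)] For any deterministic link in $C^\alpha(L)$, the corresponding $B$ is at most $CL^2(\eta^2+t_+^\alpha)$.
\end{itemize}
\end{lemma}

\section{ICL Generalization Error of Gradient Descent}\label{sec:main}

\subsection{The Landscape Below a Constant Level}

\begin{proposition}\label{prop:land}
Under Assumptions~\ref{as:x} and~\ref{as:f}, there are $\varepsilon_0\in(0,\varepsilon_1]$ and $C_0,c>0$ with the following property. For every $k$ and every $Q\in\RR^{k\times D}$ with $C_0h^{2\alpha}\le\cR(Q)\le\varepsilon_0$, there is $\dot Q$ with $\|\dot Q\|_F=1$ and
\[
-\partial_{\dot Q}\cR(Q)\ge c\Big(\frac1n+\sqrt{\frac{\EE(\partial_{\dot Q}\rmT_Q)^2}n}\Big).
\]
\end{proposition}

\begin{proof}
We choose large constants $A_1,A_2,A_3$ in this order, then $\varepsilon_0$ small, then $C_0$ large. By Lemmas~\ref{lem:var} and~\ref{lem:bias}(a), $\cR\asymp B+v$, and $t_+\le\eta\lesssim\sqrt{\varepsilon_0}$. Hence all parts of both lemmas apply.

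\step{From directions in $S$ to directions in $Q$.}
For symmetric $E$, put $\dot Q=-QE(I+Q^\top Q/2)$. Then $Q^\top Q$ has velocity $E-S^{-1}ES^{-1}$, so $S$ has velocity $\tilde E=E-SES$. Since $\kappa(SES)\le\|E\|$, Lemmas~\ref{lem:var}(b) and~\ref{lem:bias}(b) give
\begin{equation}\label{eq:corr}
|\partial_{SES}\cR|\lesssim\|E\|\cR,\qquad\|\partial_{SES}b\|^2\lesssim\|E\|^2\cR .
\end{equation}
It suffices to find $E$ such that, with $\kappa=\kappa(E)$,
\begin{equation}\label{eq:goal}
\|E\|\lesssim1,\qquad\|\partial_Eb\|^2\lesssim\cR,\qquad-\partial_{\tilde E}\cR\gtrsim\cR+\kappa v .
\end{equation}
Indeed, $\|QS^{1/2}\|\le1$ and \eqref{eq:v} give $\|\dot Q\|_F\lesssim\kappa\|S^{-1/2}\|\lesssim n\kappa v$. Since $\cR\gtrsim v\gtrsim1/n$, Lemma~\ref{lem:var}(b) gives $\EE(\partial_{\dot Q}\rmT)^2\lesssim\cR+\kappa^2v\lesssim n(\cR+\kappa v)^2$. Normalizing $\dot Q$ then proves the proposition. In each case below, the second condition in \eqref{eq:goal} follows from Lemma~\ref{lem:bias}(b). We use $\kappa(W)\le\tr(S^{-1}W)$ for $W\succeq0$.

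\step{Case 1: $B\ge A_1v$.}
We sharpen the kernel along the subspace. Take
\[
E=-(SP+PS-\theta PSP)=W-S/\theta,\qquad W=\theta^{-1}(I-\theta P)S(I-\theta P)\succeq0 .
\]
Then $\|E\|\le3\eta$ and $\kappa\le\tr(S^{-1}W)+1/\theta$. Apply Lemma~\ref{lem:bias}(c), Lemma~\ref{lem:var}(c) to $W$, Lemma~\ref{lem:var}(b) to $S$, and \eqref{eq:corr}. This yields
\[
\partial_{\tilde E}\cR\le-cB-c\kappa v+Cv+C\eta\cR,
\]
which gives \eqref{eq:goal} for large $A_1$ and small $\varepsilon_0$.

\step{Case 2: $B<A_1v$ and $\tr(S^{-1}P^\perp)\ge A_2$.}
We flatten the kernel in the irrelevant directions. For $E=P^\perp$ we get $\partial_{\tilde E}\cR\le CA_1v-cv\tr(S^{-1}P^\perp)$. This gives \eqref{eq:goal} for large $A_2$.

\step{Case 3: $B<A_1v$ and $t_-^\alpha\le v/A_3$.}
We widen the narrowest relevant direction. For $E=t_-P$ we have $\tr(S^{-1}E)\ge1$, because $U^\top S^{-1}U\succeq(U^\top SU)^{-1}$. Moreover,
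\[
\partial_{\tilde E}\cR\le C\sqrt{Bt_-^\alpha}+Ct_-\cR-cv\tr(S^{-1}E).
\]
This gives \eqref{eq:goal} for large $A_3$ and small $\varepsilon_0$.

\step{The cases are exhaustive.}
Suppose none applies. Let $U_\perp$ complete $U$ to an orthogonal matrix. For $M\succ0$, the Schur complement formula reads $\det M=\det(U^\top MU)/\det(U_\perp^\top M^{-1}U_\perp)$. Apply it to $S$ and to $S+I/\ell$, using $\tr(S^{-1}P^\perp)<A_2$. We get $\det S\gtrsim t_-^r$ and $\det(S+I/\ell)\gtrsim\ell^{-r}$. Since $\ell\le\log n$ and $t_-^\alpha\gtrsim v$,
\[
v\lesssim\frac{(\log n)^{r/2}}{n\,v^{r/(2\alpha)}} .
\]
Thus $\cR\lesssim v\lesssim h^{2\alpha}$, which is impossible for large $C_0$.
\end{proof}

\subsection{Gradient Descent Learns the Oracle Kernel}

\begin{theorem}\label{thm:main}
In Setting~\ref{set}, suppose Assumptions~\ref{as:x} and~\ref{as:f} hold and $k=D$. There are constants $\lambda_0,n_0,C$ with the following property. Let $n\ge n_0$, assume \eqref{eq:size}, and let all singular values of $Q_0$ lie in $[\lambda_0,n^{1/(2D)}]$. With probability at least $1-1/\Gamma$, every iterate of \eqref{eq:gd} with $j\ge Cn^2/\beta$ satisfies:
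\begin{itemize}
\item[(a)] $C^{-1}\big(I+UU^\top/h^2\big)\preceq I+Q_j^\top Q_j\preceq C\big(I+UU^\top/h^2\big)$.
\item[(b)] $\cR(Q_j)\le C\inf_Q\cR(Q)$ and $\cR(Q_j)\le Ch^{2\alpha}=C\,n^{-\frac{2\alpha}{2\alpha+r}}(\log n)^{\frac{\alpha r}{2\alpha+r}}$.
\item[(c)] On every test task $g(U^\top x)$ with $g\in C^\alpha(L)$, the mean squared error of $\rmT_{Q_j}$ is at most $C_Lh^{2\alpha}$, where $C_L$ also depends on $L$.
\end{itemize}
\end{theorem}

For example, $Q_0=(\log n)I$ is admissible for large $n$. By (a), the trained matrix has $r$ singular values of order $1/h$, and the others are bounded. Its leading right singular space is within angle $O(h)$ of the span of $U$. In (c), the test link need not belong to the support of the pretraining distribution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event $\mathcal E$ of Lemma~\ref{lem:stat}.

\step{Initialization.}
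At $Q_0$ we have $t_+\le\lambda_0^{-2}$ and $N_0\gtrsim\sqrt n$. Lemmas~\ref{lem:var}(a) and~\ref{lem:bias}(a) and \eqref{eq:v} give $\cR(Q_0)\le\varepsilon_0/4$ for large $\lambda_0$ and $n$. The rest of the proof uses no other property of $Q_0$.

\step{Descent.}
By Lemma~\ref{lem:var} and \eqref{eq:v}, $\cR\gtrsim1/n$ everywhere. Hence $\cR/2\le\hat L\le2\cR$ on the ball $\|Q\|_F\le n^2$, by Lemma~\ref{lem:stat}(b). By Lemma~\ref{lem:stat}(a), each step has length at most one and
\begin{equation}\label{eq:desc}
\hat L(Q_{j+1})\le\hat L(Q_j)-\tfrac\beta2\|\nabla\hat L(Q_j)\|_F^2 .
\end{equation}
If $\cR(Q_j)\le\varepsilon_0$, then $N_0\ge1$ and so $\|Q_j\|\le n$. Thus $Q_{j+1}$ is in the ball, and $\cR(Q_{j+1})\le2\hat L(Q_0)\le\varepsilon_0$. By induction this holds for all $j$.

As long as $\cR(Q_j)\ge C_0h^{2\alpha}$, Proposition~\ref{prop:land} and Lemma~\ref{lem:stat}(b) give $\|\nabla\hat L(Q_j)\|_F\gtrsim1/n$. By \eqref{eq:desc}, this can last at most $Cn^2/\beta$ steps. Since $\hat L$ never increases, all later iterates satisfy $\cR(Q_j)\le4C_0h^{2\alpha}$.

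\step{Identifying the kernel.}
Let $Q$ be any matrix with $\cR(Q)\le\delta h^{2\alpha}$, where $\delta\le4C_0$. Lemmas~\ref{lem:var}(a) and~\ref{lem:bias}(a) give
\begin{equation}\label{eq:final}
t_+\lesssim h^2,\qquad\eta\lesssim h^\alpha,\qquad v\lesssim\delta h^{2\alpha}.
\end{equation}
With $S_*=h^2P+P^\perp$, it follows that $S\preceq2PSP+2P^\perp SP^\perp\preceq CS_*$. Since $N_0\gtrsim1/v$, we have $\ell\asymp\log n$, and hence $\det(S+I/\ell)\lesssim(\log n)^{-r}$. By \eqref{eq:h}, $v\gtrsim h^{2\alpha+r}/\sqrt{\det S}$, so
\[
\det S\gtrsim\delta^{-2}\det S_* .
\]
Together with $S\preceq CS_*$, this forces both $S\succeq cS_*$ and $\delta\gtrsim1$. The first proves (a). The second shows $\inf\cR\gtrsim h^{2\alpha}$ and proves (b). Part (c) follows from \eqref{eq:final}, Lemma~\ref{lem:bias}(d), and Lemma~\ref{lem:var}(a) applied to the test task.
\end{proof}

\section{ICL Generalization Error in High Dimension}\label{sec:dim}

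The initial kernel in Theorem~\ref{thm:main} is narrow in all $D$ directions, so $n_0$ may be exponential in $D$. We now remove all dependence of the prompt length on $D$ by using a head of fixed dimension.

\begin{assumption}[Gaussian Inputs and Stationary Tasks]\label{as:st}
$x\sim N(0,I_D)$, and $\EE[g(z)g(z')]=\int\cos(\xi\cdot(z-z'))\,\nu(d\xi)$ for a finite measure $\nu$.
\end{assumption}

Here and below we identify a frequency $\xi\in\RR^r$ with $U\xi\in\RR^D$. Under Assumption~\ref{as:st}, \eqref{eq:mu} gives $\EE_\mu e^{i\xi\cdot\Delta}=\exp(-i\xi^\top Sx-\xi^\top S\xi/2)$. Therefore
\begin{equation}\label{eq:H}
B=\int H\,d\nu,\qquad H(\xi)=1-2e^{-(a+a')/2}+e^{-a},\qquad a=\xi^\top S\xi\ge a'=|S\xi|^2 .
\end{equation}
Along the ray through $S$,
\begin{equation}\label{eq:dH}
\partial_SH=(a+2a')e^{-(a+a')/2}-ae^{-a}\ge2a'e^{-a}.
\end{equation}

Call $Q$ a \emph{$\delta$-stable point} of a function $\Phi$ if $\|\nabla\Phi(Q)\|_F\le\delta$ and $\nabla^2\Phi(Q)\succeq-\delta I$. The next lemma uses the rank deficiency argument from low-rank semidefinite optimization \cite{BM,Journee}.

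\begin{lemma}\label{lem:warm}
Suppose Assumptions~\ref{as:f} and~\ref{as:st} hold, and fix $D$, $k>r$ and $\varepsilon>0$. There is $\tau_0>0$ with the following property. For all $\tau\in(0,\tau_0]$ and $M<\infty$ there is $\delta>0$ such that, for large $n$, every $\delta$-stable point $Q$ of $\cR+\tau\|\cdot\|_F^2$ with $\|Q\|_F\le M$ has $\cR(Q)\le\varepsilon$.
\end{lemma}

\begin{theorem}\label{thm:dim}
In Setting~\ref{set}, suppose Assumptions~\ref{as:f} and~\ref{as:st} hold, and fix $k>r$. For every sufficiently small $\tau>0$ there are $n_0,C$ such that the following holds for all $D\ge r$, all $U$ and all $n\ge n_0$. The threshold for $\tau$ depends only on $k$, $\sigma$ and the law of $g$, and $n_0,C$ depend only on these and $\tau$.

Assume \eqref{eq:size} and let $\hat\Phi=\hat\cR+\tau\|\cdot\|_F^2$. With probability at least $1-1/\Gamma$, gradient descent \eqref{eq:gd} started at any $(1/\log n)$-stable point $Q_0\in\RR^{k\times D}$ of $\hat\Phi$ with $\hat\Phi(Q_0)\le\hat\Phi(0)$ satisfies conclusions (a)--(c) of Theorem~\ref{thm:main} for all $j\ge Cn^2/\beta$, with constants independent of $D$.

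On this event, perturbed gradient descent on $\hat\Phi$, started at zero, finds such a $Q_0$ in $D^4\Lambda^{O(1)}$ steps with probability at least $1-1/\Gamma$.
\end{theorem}

\begin{proof}
The constants of Lemma~\ref{lem:stat} do not depend on $D$. We work on its event $\mathcal E$.

\step{Reduction to bounded dimension.}
Given $Q$, choose a subspace of dimension $D'=\min(D,k+r)$ containing the columns of $U$ and the rows of $Q$. For matrices with rows in this subspace, the labels and the prediction depend only on the projections of the inputs onto it. These are standard Gaussian, so the problem is the same as in dimension $D'$. Thus Lemmas~\ref{lem:var}--\ref{lem:warm} and Proposition~\ref{prop:land} can be applied at $Q$ in dimension $D'$. There are finitely many values of $D'$, so their constants are independent of $D$. On the orthogonal complement, both $I+Q^\top Q$ and $I+UU^\top/h^2$ equal the identity.

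\step{The two phases.}
We have $\tau\|Q_0\|_F^2\le\hat\cR(0)\lesssim1$. By Lemma~\ref{lem:stat}(b), $Q_0$ is a $(2/\log n)$-stable point of $\cR+\tau\|\cdot\|_F^2$, and hence of its restriction to the subspace. Lemma~\ref{lem:warm} gives $\cR(Q_0)\le\varepsilon_0/4$. The last two steps in the proof of Theorem~\ref{thm:main} now apply.

\step{Finding $Q_0$.}
We use \cite[Theorem 3]{Jin}. Suppose a function has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and its initial value exceeds its infimum by at most $\Delta_0$. For $\varepsilon\le L_1^2/L_2$, perturbed gradient descent returns a point with gradient norm at most $\varepsilon$ and Hessian at least $-\sqrt{L_2\varepsilon}\,I$. It takes $L_1\Delta_0\varepsilon^{-2}$ steps, up to a factor polylogarithmic in these parameters, the dimension and the inverse failure probability. The output value is at most the initial one, since the algorithm keeps a perturbation only if it leads to a decrease. By Lemma~\ref{lem:stat}(a), we may take $L_1\asymp D\Lambda^3$, $L_2\asymp D^{3/2}\Lambda^4$, $\Delta_0\asymp1$ and $\varepsilon=1/(L_2\log^2n)$.
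\end{proof}

\section{H\"older Tasks that Trap Gradient Descent}\label{sec:trap}

Guarantees for global minimizers, such as that of \cite{Source}, hold for every distribution on a H\"older ball. For gradient descent this is false when $\alpha<2$.

\begin{theorem}\label{thm:trap}
Let $0<\alpha<2$, $1\le r\le D=k$ and $x\sim N(0,I_D)$. There are a distribution of links in $C^\alpha(2)$, constants $c,C,\lambda_0$ and infinitely many $n$ with the following property. Gradient descent on the population risk $\cR$, with $\beta\le(\log n)^{-4}$ and $Q_0=\lambda I$, $\lambda\in[\lambda_0,\log n]$, satisfies
\[
\inf_{j\ge0}\cR(Q_j)\ge c\,n^{-\frac{2\alpha}{4+r}}(\log n)^{-9},\qquad\text{although}\qquad\inf_Q\cR(Q)\le Ch^{2\alpha}.
\]
\end{theorem}

Several scales in the target are known to create several local minima in bandwidth selection and kernel learning \cite{MW,LiRuanVar}. The theorem shows that they change the exponent attained by training.

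\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We separate the frequencies so widely that the next one has a negligible effect on the gradient.

\step{The tasks.}
Let $\omega_1=1$. Given $\omega_m$, choose $n_m$ so large that $\log n_m\ge4^m\omega_m^4$ and $\omega_{m+1}:=n_m^{1/(4+r)}\log^2n_m\ge2\omega_m$. Put
\[
g(z)=\sum_{m\ge1}2^{-m}\omega_m^{-\alpha}\cos(\omega_m\theta_m\cdot z+\phi_m),
\]
with independent uniform unit vectors $\theta_m$ and phases $\phi_m$. Then $g\in C^\alpha(2)$, and \eqref{eq:mod} and Assumption~\ref{as:st} hold. The measure $\nu$ puts mass $4^{-m}\omega_m^{-2\alpha}/2$ on the sphere of radius $\omega_m$. Lemmas~\ref{lem:var}(a) and~\ref{lem:bias}(d) give $\cR(P/h)\lesssim h^{2\alpha}$. Take $n=n_m$ with $m$ large.

\step{The trajectory.}
The risk is invariant under conjugation of $Q$ by $O(r)\times O(D-r)$. Hence every iterate has the form $qP+q'P^\perp$, with $t_\pm=t:=1/(1+q^2)$. By Lemma~\ref{lem:stat}, steps have length at most one and $\cR$ does not increase. As in the proof of Theorem~\ref{thm:main}, $\cR(Q_0)$ is as small as we wish when $\lambda_0$ and $n$ are large. Since $H\ge(1-e^{-a/2})^2$, the first frequency gives $B\gtrsim t^2$. Thus $\ell\ge\ell_0$ and $t$ is small along the whole trajectory.

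\step{A barrier.}
Let $q_*=n^{1/(4+r)}\sqrt{\log n}$, and consider an iterate with $q_*\le|q|\le q_*+1$. Here $\partial_{tP}H=\partial_SH$, and \eqref{eq:dH} bounds this by $C\min(a^2+a',ae^{-a/2})$. Frequencies up to $\omega_m$ contribute at most $Ct^2\omega_m^4$ to $\partial_{tP}B$. The others have $a\gtrsim\log^3n$. So $\partial_{tP}B\lesssim t^2\log n$. On the other hand, Lemma~\ref{lem:var}(c) and \eqref{eq:v} give
\[
-\partial_{tP}V\gtrsim v\gtrsim t^{-r/2}/n\asymp t^2(\log n)^{(4+r)/2}.
\]
Therefore $\partial\cR/\partial t<0$, and the next step decreases $|q|$. By induction, $|q|\le q_*+1$ at all times. Consequently $H\ge1/2$ at frequency $\omega_{m+1}$, and
\[
\cR\gtrsim B\gtrsim4^{-m}\omega_{m+1}^{-2\alpha}\ge n^{-2\alpha/(4+r)}(\log n)^{-9}.\qedhere
\]
\end{proof}

\section{Conclusion and Discussions}\label{sec:concl}

Gradient descent on the ordinary pretraining loss turns an attention head into the oracle anisotropic kernel, up to constant factors. The bias sharpens the kernel in the directions along which the tasks vary. The error caused by a finite prompt widens it in all other directions, so no rank constraint is needed. For rough tasks with gaps in their spectrum, this mechanism can stop at the wrong bandwidth.

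\paragraph{Limitations and future directions.}
We treat one head with tied query and key matrices and a fixed value map. This class is much smaller than the transformer class of \cite{Source}, and our inputs have Gaussian tails whereas theirs are bounded. Our theorems therefore do not formally contain theirs. Independence of $D$ is proved only under Assumption~\ref{as:st}, and we do not claim that the numbers of prompts or steps are optimal. Untied matrices, task-dependent subspaces, and whether several heads can avoid the trap of Theorem~\ref{thm:trap} are not addressed here.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Identities for the Measure $\mu$}

Write $u=x^\top Sx\ge|Sx|^2$, $d(x')=F(x')-F(x)$ and $J(x')=\nabla\psi(x')-x$. Since $\psi$ is Lipschitz, the density of $\zeta$ in \eqref{eq:mu} lies between $ce^{-|\zeta|^2}$ and $Ce^{-|\zeta|^2/4}$, uniformly in $S$ and $x$. As $\Delta=S^{1/2}(\zeta-S^{1/2}x)$, for each fixed $p$ we have
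\begin{equation}\label{eq:mom}
\|P\Delta\|_{L^p(\mu)}^2\lesssim t_+(1+u),\qquad\|S^{-1/2}\Delta\|_{L^p(\mu)}^2\lesssim1+u\quad(S\succ0).
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\EE_\mu[\Delta\,\chi(x')]=S\,\EE_\mu[\nabla\chi+\chi J].
\end{equation}
For $x'\sim N(x-Sx,S)$, the heat equation gives $\partial_E\EE\phi(x')=\EE[\frac12\tr(E\nabla^2\phi)-x^\top E\nabla\phi]$. Applying this to $\phi e^\psi$ and to $e^\psi$, we obtain
\begin{equation}\label{eq:heat}
\partial_E\EE_\mu\phi=\EE_\mu\big[\tfrac12\tr(E\nabla^2\phi)+J^\top E\nabla\phi\big]+\operatorname{Cov}_\mu(\phi,\chi_E),
\end{equation}
where $\chi_E=\frac12\tr\big(E(\nabla^2\psi+\nabla\psi\nabla\psi^\top)\big)-x^\top E\nabla\psi$. As functions of $x'$, both $\chi_E$ and $\nabla\chi_E$ are $O(\|E\|(1+|x|))$.

Let $N(x)=n\EE[K_1\mid x]$. With $x'\sim N(x-Sx,S)$,
\begin{equation}\label{eq:N}
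N(x)=(2\pi)^{D/2}N_0\,e^{-|x|^2/2+u/2}\,\EE e^{\psi(x')}=N_0\,\rho(x)\,e^{u/2+O(1+\sqrt u)},
\end{equation}
and therefore
\begin{equation}\label{eq:dN}
\partial_E\log N=\tfrac12\tr(S^{-1}E)+\tfrac12x^\top Ex+\EE_\mu\chi_E .
\end{equation}
The function $N_2(x)=n\EE[K_1^2\mid x]\le N(x)$ equals $N$ with $S$ replaced by $S_2=S(2I-S)^{-1}$. Note that $S/2\preceq S_2\preceq S$.

\subsection{Proof of Lemma~\ref{lem:stat}}

Put $\Delta_i=x_i-x$, $\varrho=\max_i|\dot Q\Delta_i|$ and $Y=\max_{i\le n+1}(|f(x_i)|+|\epsilon_i|)$. Along $\dot Q$, the score of token $i$ has derivatives $-Q\Delta_i\cdot\dot Q\Delta_i$, $-|\dot Q\Delta_i|^2$ and $0$. We have $\sum_ip_i\le1$ and $p_i\le e^{-|Q\Delta_i|^2/2}$. Splitting at $|Q\Delta_i|^2=4\log n$ gives $\sum_ip_i|Q\Delta_i|^j\lesssim(\log n)^{j/2}$. Hence, for all $Q$ and $j\le3$,
\[
|\partial^j\rmT_Q|\lesssim Y(\varrho^2\log n)^{j/2}.
\]
Let $X_j=\partial^j[(\rmT_Q-y_{n+1})^2-\epsilon_{n+1}^2]$. Then $|X_j|\lesssim Y^2(\varrho^2\log n)^{j/2}$. Both $Y$ and $\varrho$ are maxima of at most $n+1$ variables of bounded sub-Gaussian norm. So $\|X_j\|_{L^2}\lesssim(\log n)^{j+1}$, which bounds $\partial^j\cR=\EE X_j$.

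Call a prompt good if $Y\le C\sqrt\Lambda$ and $\max_i|x_i|\le C\sqrt{D\Lambda}$. For large $C$, a prompt is bad with probability at most $\Gamma^{-8}$. Let $X_j'$ equal $X_j$ on good prompts and $0$ otherwise. Then
\[
|X_j'|\lesssim D^{j/2}\Lambda^{j+1},\qquad|\EE X_j'-\EE X_j|\lesssim\Gamma^{-3}.
\]
When all prompts are good, the derivative bounds in (a) follow.

For $j\le2$, $X_j'$ is $O(\Gamma)$-Lipschitz in $(Q,\dot Q)$, by polarization. Take a $\Gamma^{-5}$-net of $\{\|Q\|_F\le n^2,\|\dot Q\|_F=1\}$ with $e^{O(D\Lambda)}$ points. Apply Bernstein's inequality on the net and use \eqref{eq:size}. With probability at least $1-\Gamma^{-2}$, all prompts are good and, uniformly on this set,
\[
|\partial^j\hat L-\partial^j\cR|\lesssim\sqrt{\frac{D\Lambda\,\EE X_j'^2}\Gamma}+\frac{D^{1+j/2}\Lambda^{j+2}}\Gamma
\le\sqrt{\frac{\EE X_j'^2}{n\Lambda^3}}+\frac{\Lambda^{j-2}}n .
\]
Part (b) follows from $\EE X_0'^2\lesssim\Lambda\cR$, $\EE X_1'^2\lesssim\Lambda\EE(\partial\rmT_Q)^2$ and $\EE X_j'^2\lesssim\log^6n$. Finally, $\cR(0)\lesssim1$, and $\Gamma^{-1}\sum_\gamma(\epsilon_{n+1}^\gamma)^2\le2\sigma^2$ with probability at least $1-e^{-c\Gamma}$. Hence $\hat\cR(0)\lesssim1$.\qed

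\subsection{Proof of Lemma~\ref{lem:var}}

Put $Z=1+N(x)$ and $\varpi=N_2/(NZ)\le1/Z$.

\step{Three integrals over the query.}
We claim that for large $\ell$ and fixed $j$,
\begin{equation}\label{eq:tail}
\EE_x\frac{(1+u)^j}Z\lesssim v,\qquad\EE_x\frac{(1+u)^j}{Z^2}\lesssim\frac v\ell,\qquad\EE_x\varpi\gtrsim v .
\end{equation}
Let $\Phi=\ell+\log\rho(x)$. On the ball $|x|^2\le\ell$ we have $\Phi\ge\ell/4$. The ellipsoid $x^\top(S+I/\ell)x\le1$ lies in this ball and has volume $\asymp N_0v$. On it $u\le1$, so \eqref{eq:N} gives $N\asymp N_2\asymp Z\asymp N_0\rho$. This proves the third bound.

By \eqref{eq:N}, $\rho\lesssim Ne^{-3u/8}/N_0$ and $|\log N-\Phi|\le u+C$. Also $N/Z\le\min(1,N)^{1/8}$, $N/Z^2\le e^{-|\log N|/8}$ and $(1+u)^j\lesssim e^{u/8}$. So the first two expectations are at most $C/N_0$ times, respectively,
\[
\int e^{-u/8}\min(1,e^{\Phi/8})\,dx\qquad\text{and}\qquad\int e^{-u/8}e^{-|\Phi|/8}\,dx .
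\]
Let $I_0=\int_{|x|^2\le\ell}e^{-u/8}dx\lesssim\int e^{-x^\top(S+I/\ell)x/8}dx\lesssim N_0v$. The ball contributes at most $I_0$ to the first integral and $e^{-\ell/32}I_0$ to the second.

Outside the ball write $x=s\omega$ with $|\omega|=1$. Then $e^{-u/8}\le e^{-\ell\omega^\top S\omega/8}$ and $\partial_s\Phi\le-s/2$, and $\Phi\le-s^2/4$ for $s\ge3\sqrt\ell$. Hence
\[
\int_{\sqrt\ell}^\infty\min(1,e^{\Phi/8})s^{D-1}ds\lesssim\ell^{D/2},\qquad\int_{\sqrt\ell}^\infty e^{-|\Phi|/8}s^{D-1}ds\lesssim\ell^{D/2-1}.
\]
Since $e^{-u/8}$ decreases along rays, $\ell^{D/2}\int e^{-\ell\omega^\top S\omega/8}d\omega\lesssim I_0$. This proves \eqref{eq:tail}.

\step{An expansion for ratios.}
Fix $x$, and write $[\phi]=\sum_iK_i\phi(x_i)$ and $\hat Z=1+[1]$. Let $\phi_1,\dots,\phi_j$ take values in Hilbert spaces, with $\|\phi_l\|_{L^p(\mu)}\le C_pM_l$ for all $p$. For a bounded $j$-linear form $\Psi$ and fixed $j,j'\ge0$, we claim
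\begin{equation}\label{eq:delta}
\EE\frac{\Psi([\phi_1],\dots,[\phi_j])}{\hat Z^{j'}}=Z^{j-j'}\Big(\Psi(\EE_\mu\phi_1,\dots,\EE_\mu\phi_j)+O\Big(\frac{M_1\cdots M_j}Z\Big)\Big).
\end{equation}
We may take $M_l=1$. For independent centered Hilbert-valued $X_i$ and $p\ge2$, Rosenthal's inequality \cite{Pinelis} states that $\EE\|\sum X_i\|^p\le C_p\big((\sum\EE\|X_i\|^2)^{p/2}+\sum\EE\|X_i\|^p\big)$. Since $K_i^p\le K_i$, each $[\phi_l]/Z$ and the ratio $Y=\hat Z/Z$ are within $O(Z^{-1/2})$ of their means in every $L^p$. These means are $(1-1/Z)\EE_\mu\phi_l$ and $1$.

In particular, $\mathbb P(Y<1/2)\le C_pZ^{-p}$ for all $p$. As $Y\ge1/Z$, all negative moments of $Y$ are bounded. Now expand $\Psi$ around the means and use
\[
Y^{-j'}=1-j'(Y-1)+O\big((Y-1)^2(1+Y^{-j'})\big).
\]
The first-order terms have mean zero, and the remaining terms are $O(1/Z)$ by H\"older's inequality. This proves \eqref{eq:delta}.

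\step{Parts (a) and (b).}
We have
\[
\cR=\EE\|\fe\|^2+\sigma^2\EE\sum_ip_i^2,\qquad\fe=\frac{[d]-F(x)}{\hat Z},\qquad\sum_ip_i^2=\frac{[K]}{\hat Z^2},
\]
where $K(x')=e^{-|Q(x'-x)|^2/2}$. Let $q=\partial_E\log K=\frac12\Delta^\top S^{-1}ES^{-1}\Delta$ and $\kappa=\kappa(E)$. By \eqref{eq:mod} and \eqref{eq:mom}, we may use \eqref{eq:delta} with
\[
M_d=\min\big(1,(t_+(1+u))^{\alpha/4}\big),\qquad M_q=\kappa(1+u),\qquad M_K=1,
\]
and with the products of these for products of functions. Note that $\partial_E[d]=[dq]$, $\partial_E[K]=2[Kq]$, $\partial_E\hat Z=[q]$ and $\partial_Eb=\EE_\mu[dq]-\EE_\mu d\,\EE_\mu q$. Expand the squares and apply \eqref{eq:delta} to each term. Each occurrence of $F(x)$ gains a factor $1/Z$. Conditionally on $x$,
\begin{align*}
\EE\|\fe\|^2&=\|b(x)\|^2+O(M_d/Z+Z^{-2}),\\
\partial_E\EE\|\fe\|^2&=\partial_E\|b(x)\|^2+O\big(M_q(M_d/Z+Z^{-2})\big),\\
\EE\|\partial_E\fe\|^2&=\|\partial_Eb(x)\|^2+O(M_q^2/Z).
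\end{align*}
Next, $\EE_\mu K=N_2/N$, $\EE_\mu q=\partial_E\log N$ and $2\EE_\mu[Kq]=\partial_EN_2/N$. Hence
\[
\EE\sum_ip_i^2=\varpi+O(Z^{-2}),\qquad\partial_E\EE\sum_ip_i^2=\varpi\,\partial_E\log\frac{N_2}{N^2}+O(M_q/Z^2),
\]
and the last main term is $O(M_q/Z)$. Also $\sum_i(\partial_Ep_i)^2\le2[Kq^2]/\hat Z^2+2[K][q]^2/\hat Z^4$ has mean $O(M_q^2/Z)$.

Integrate over $x$ using \eqref{eq:tail}. We obtain $|V|\lesssim v$ and, for large $\ell_0$, $\cR\ge\sigma^2\EE\sum_ip_i^2\gtrsim v$. This proves (a). Since $\EE(\partial_E\rmT)^2=\EE\|\partial_E\fe\|^2+\sigma^2\EE\sum_i(\partial_Ep_i)^2$, we also obtain (b). More precisely,
\begin{equation}\label{eq:dV}
\partial_EV=\sigma^2\EE_x\Big[\varpi\,\partial_E\log\frac{N_2}{N^2}\Big]+O\big(\kappa v(t_+^{\alpha/4}+1/\ell)\big).
\end{equation}

\step{Part (c).}
By linearity, assume $W=ww^\top$, so that $\kappa(W)=w^\top S^{-1}w$. The velocity of $S_2$ is $2w'w'^\top$, where $w'=(2I-S)^{-1}w$. We have
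\[
|w'|\le|w|,\qquad2w'=w+Sw',\qquad w'^\top S_2^{-1}w'=\tfrac12(w^\top S^{-1}w+w\cdot w').
\]
By \eqref{eq:dN},
\[
\partial_W\log\frac{N_2}{N^2}\le-\tfrac12w^\top S^{-1}w+(x\cdot w')^2-(x\cdot w)^2+C|w|\big(|w|+|x\cdot w|+|x\cdot w'|\big).
\]
Since $2|x\cdot w'|\le|x\cdot w|+\sqrt u\,|w|$, the term $-(x\cdot w)^2$ absorbs all other occurrences of $x\cdot w$. The right side is thus at most $-\frac12w^\top S^{-1}w+C|w|^2(1+u)$. Insert this into \eqref{eq:dV} and use \eqref{eq:tail}. For small $t_0$ and large $\ell_0$, the error in \eqref{eq:dV} is absorbed by the negative term.

\step{Small risk forces $\ell\ge\ell_0$.}
Suppose $N_0\le e^{\ell_0}$. Fix a ball on which $\int\|F\|^2\rho>0$. On it, $N\asymp N_2\asymp N_0$. Conditionally on $x$, Jensen's inequality gives $\EE\sum_ip_i^2\ge N_2/(2+N)^2$, so $\cR\ge cN_0$. Also $\EE\|\fe\|^2\ge\|F(x)\|^2-C\,\EE\sum_ip_i\ge\|F(x)\|^2-CN$, so $\cR\ge c-CN_0$. Together these bound $\cR$ below by a positive constant.\qed

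\subsection{Proof of Lemma~\ref{lem:bias}}

The upper bound in (a) follows from \eqref{eq:mod} and \eqref{eq:mom}. Part (d) follows from \eqref{eq:mom} if $\alpha\le1$. If $\alpha>1$, expand the link to first order and use $|P\EE_\mu\Delta|\lesssim\eta(1+|x|)$, which is a consequence of \eqref{eq:stein}. We prove the remaining statements first under (S) and then under (R).

\step{Smooth tasks: derivative bounds.}
By \eqref{eq:heat} and dominated convergence, $S\mapsto b(S)\in L^2(\rho;\cH)$ is $C^1$ on all of $\cS$. Taylor's formula gives $d=\nabla F(x)\cdot P\Delta+O(|P\Delta|^2)$. If $|\chi|+|\nabla\chi|\le1$, then \eqref{eq:mom} and \eqref{eq:stein} give $\|\EE_\mu[d\chi]\|\lesssim\eta(1+|x|)^2$. This bounds the covariance in \eqref{eq:heat}, and so
\begin{equation}\label{eq:smooth}
\|\partial_Eb\|\lesssim\|EP\|+\eta\|E\| .
\end{equation}
The matrix $S^\circ=P^\perp SP^\perp$ satisfies $b(S^\circ)=0$, and $S-S^\circ=SP+PS-PSP$ has norm at most $3\eta$. By uniform continuity of the derivative,
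\begin{equation}\label{eq:euler}
\partial_{S-S^\circ}b(S)=b(S)+o(\eta)\qquad\text{uniformly as }\eta\to0 .
\end{equation}
We prove next that $\|b\|\gtrsim\eta$. Then (a) holds because $t_+\le\eta$, (b) follows from \eqref{eq:smooth}, and (c) with $\theta=1$ follows from \eqref{eq:euler}.

\step{Smooth tasks: the lower bound.}
Let $\pi_S=\rho N/N_0$. By \eqref{eq:N}, it extends to a positive continuous function of $S\in\cS$, bounded by $C\rho e^{C|x|}$. The symmetry of $e^{-|Q(x'-x)|^2/2}\rho(x)\rho(x')$ gives
\begin{equation}\label{eq:dir}
-2\int\langle F,b(S)\rangle\,\pi_S\,dx=\int\EE_\mu\|d\|^2\,\pi_S\,dx
\end{equation}
for $S\succ0$, and by continuity on $\cS$. If $b(S)=0$, then $F$ is therefore constant along the range of $S$. Minimality of $U$ gives $SP=0$.

Suppose $\|b(S_j)\|/\eta_j\to0$ along some sequence. Pass to a subsequence on which $S_j\to\bar S$ and $(S_j-S_j^\circ)/\eta_j\to E$. Then $b(\bar S)=0$, so $\bar SP=0$ and $\eta_j\to0$. Moreover,
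\[
\|EP\|=1,\qquad P^\perp EP^\perp=0,\qquad PEP\succeq0,
\]
and \eqref{eq:euler} gives $\partial_Eb(\bar S)=0$. At $\bar S$ we have $P\Delta=0$, so \eqref{eq:heat} becomes
\[
\tfrac12\tr(E\nabla^2F(x))+(\EE_\mu\nabla\psi-x)^\top E\nabla F(x)=0\qquad\text{for all }x .
\]
Replace $x$ by $x+\lambda w$ with $Pw=0$, and let $\lambda\to\infty$. The derivatives of $F$ are unchanged and $\nabla\psi$ is bounded, so $w^\top E\nabla F\equiv0$. Minimality gives $PEw=0$. Hence $E=PEP$ is nonzero and positive semidefinite.

Now apply \eqref{eq:dir} at $\bar S+\varepsilon E\in\cS$ and let $\varepsilon\to0$. The left side is $o(\varepsilon)$. On the right, $P\Delta=\sqrt\varepsilon E^{1/2}\zeta-\varepsilon Ex$. By Fatou's lemma, the right side divided by $\varepsilon$ has lower limit at least
\[
c\iint\|\nabla F(x)\cdot E^{1/2}\zeta\|^2e^{-|\zeta|^2}\pi_{\bar S}(x)\,d\zeta\,dx .
\]
This is positive by minimality, a contradiction.

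\step{Rough tasks: splitting the spectrum.}
Choose a smooth $\vartheta:\RR^r\to[0,1]$ that vanishes on $|\xi|\le2\xi_0$, equals one outside a compact set, and satisfies $|\xi\cdot\nabla\vartheta|\le c_0/2$. A slowly increasing function of $\log|\xi|$ will do. Since only inner products matter, we may take $F=(F_0,F_1)$, where
\[
F_0(x)=\big(g_0(U^\top x),\ e^{i\xi\cdot x}\in L^2((1-\vartheta)\nu)\big),\qquad F_1(x)=e^{i\xi\cdot x}\in L^2(\vartheta\nu),
\]
and the spaces are viewed as real Hilbert spaces. The map $F_0$ satisfies (S). It is minimal because $(1-\vartheta)\nu>0$ on an annulus. So the preceding steps apply to it. We have $b=(b_0,b_1)$ and $B=B_0+B_1$, with
\[
B_1=\int H\vartheta\nu\,d\xi,\qquad\int H\nu\,d\xi\le B,\qquad H(\xi)=\EE_x|\varphi-1|^2,\qquad\varphi=\EE_\mu e^{i\xi\cdot\Delta}.
\]

\step{Rough tasks: one frequency.}
Put $a=\xi^\top S\xi\ge|S\xi|^2$ and $m=\min(1,a+|S\xi|)$. Taylor's formula and \eqref{eq:stein} give, for $|\chi|+|\nabla\chi|\le1$,
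\begin{equation}\label{eq:freq}
|\EE_\mu[(e^{i\xi\cdot\Delta}-1)\chi]|\lesssim m(1+|x|)^2 .
\end{equation}
They also give $|\varphi-1|\ge|S\xi\cdot\EE_\mu J|-Ca(1+|x|^2)$. On the unit ball centered at $(\|\nabla\psi\|_\infty+2)S\xi/|S\xi|$, this is at least $|S\xi|-Ca$. The law of $\zeta$ dominates a fixed multiple of $N(0,I/2)$, so in addition $1-|\varphi|\ge c(1-e^{-a/4})$. Combining these bounds,
\[
H(\xi)\asymp m^2 .
\]
For small $t_+$, consider the frequencies with $1\le t_+|\xi|^2\le4$ within angle $\pi/4$ of a top eigenvector of $PSP$. They have $a\ge1/2$ and $\vartheta\nu$-measure $\gtrsim t_+^\alpha$. Together with $B_0\gtrsim\eta^2\ge t_+^2$, this proves (a).

For $\chi=1$ or a coordinate of $\nabla\psi$, two integrations by parts in $\zeta$ give $|\EE_\mu[\chi e^{i\xi\cdot\Delta}]|\lesssim1/(1+a)$. By \eqref{eq:heat}, \eqref{eq:freq} and \eqref{eq:stein},
\begin{align}
\partial_E\varphi&=-\tfrac12\xi^\top E\xi\,\varphi+iE\xi\cdot\EE_\mu[Je^{i\xi\cdot\Delta}]+O\big(\|E\|m(1+|x|)^3\big),\label{eq:dphi}\\
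\xi\cdot\nabla_\xi\varphi&=-a\varphi+iS\xi\cdot\EE_\mu[Je^{i\xi\cdot\Delta}].\label{eq:rad}
\end{align}
In particular,
\[
\|\partial_E\varphi\|_{L^2(\rho)}\lesssim\frac{|\xi^\top E\xi|+|E\xi|}{1+a}+\|E\|m .
\]
The first four directions in (b) satisfy $|\xi^\top E\xi|\le2a$ and $|E\xi|\le2|S\xi|$, so the right side is $O(m)$. For $E=t_-P$ and $|\xi|\ge1$ it is $O(\min(1,t_-|\xi|^2))$, because $a\ge t_-|\xi|^2$. Squaring and integrating against $\vartheta\nu$ gives $O(B_1)$ and $O(t_-^\alpha)$, respectively. With \eqref{eq:smooth} for $b_0$, this proves (b).

\step{Rough tasks: part (c).}
Let $E=SP+PS$ and $\eta\to0$. By \eqref{eq:smooth} and \eqref{eq:euler}, $\partial_Eb_0=b_0+o(\eta)+O(t_+)$. Since $\alpha<2$, part (a) gives $t_+=o(\sqrt B)$. Hence $\partial_EB_0=2B_0+o(B)$.

For the high frequencies, subtract \eqref{eq:rad} from \eqref{eq:dphi}. Using $\xi^\top E\xi=2a$ and $|PS\xi|^2\le t_+a$, we get
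\[
\|\partial_E\varphi-\xi\cdot\nabla_\xi\varphi\|_{L^2(\rho)}^2\lesssim\frac{t_+a}{(1+a)^2}+\eta^2m^2\le t_+^{1+\alpha/2}|\xi|^\alpha+\eta^2m^2 .
\]
The integral of the right side against $\vartheta\nu$ is $o(B)$. By the Cauchy--Schwarz inequality,
\[
\partial_EB_1=\int(\xi\cdot\nabla H)\,\vartheta\nu\,d\xi+o(B).
\]
Integrate by parts. The boundary term at infinity vanishes because $H\le4$. By (R) and the choice of $\vartheta$, we have $-\operatorname{div}(\xi\vartheta\nu)\ge c_0\vartheta\nu-c_0\nu/2$. Therefore
\[
\partial_EB\ge2B_0+c_0B_1-\tfrac{c_0}2B-o(B)\ge\big(\tfrac{c_0}2-o(1)\big)B .
\]
Since $|\partial_{PSP}B|\lesssim B$ by (b), part (c) holds for a small constant $\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:warm}}

\step{Exact stable points with an infinite prompt.}
Let $Q$ be a $0$-stable point of $B+\tau\|\cdot\|_F^2$, and let $G$ be the gradient of $B$ with respect to $S$. The gradient of the objective with respect to $Q^\top Q$ is $\tau I-SGS$, so $Q(\tau I-SGS)=0$. By \eqref{eq:H}, $w^\top Gw=\partial_{ww^\top}B=0$ whenever $Pw=0$. Thus $G$, and hence $SGS$, has at most $r$ positive eigenvalues. It follows that $\operatorname{rank}Q\le r<k$.

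Choose a unit vector $y$ with $Q^\top y=0$. Replacing $Q$ by $Q+syw^\top$ adds $s^2ww^\top$ to $Q^\top Q$, for any $w$. The second-order condition therefore gives $SGS\preceq\tau I$.

Let $(s_i,w_i)$ be orthonormal eigenpairs of $S$, and let $E_i=s_iw_iw_i^\top$. Then $\partial_{E_i}B=s_iw_i^\top Gw_i\le\tau/s_i$. In the direction $E_i$ we also have $0\le\partial a\le\min(a,s_i|\xi|^2)$ and $\partial a'\le2\partial a$. So \eqref{eq:H} gives $\partial_{E_i}H\le3e^{-a/2}\partial a$, and
\[
\partial_{E_i}B\lesssim\omega(s_i),\qquad\omega(s):=\int\min(1,s|\xi|^2)\,d\nu\to0\quad(s\to0).
\]
By minimality, the support of $\nu$ spans the range of $U$. Hence \eqref{eq:dH} yields
\[
\eta^2\lesssim\int|S\xi|^2e^{-|\xi|^2}d\nu\le\partial_SB=\sum_i\partial_{E_i}B\lesssim\sup_{0<s\le1}\min(\tau/s,\omega(s)).
\]
The right side tends to zero with $\tau$. By Lemma~\ref{lem:bias}(a), $B\le\varepsilon/3$ when $\tau\le\tau_0$.

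\step{Approximate stable points with a finite prompt.}
By \eqref{eq:H}, $B$ is a smooth function of $Q$. By compactness there is $\delta>0$ such that every $2\delta$-stable point of $B+\tau\|\cdot\|_F^2$ in the ball $\|Q\|_F\le M$ has $B\le\varepsilon/2$. It remains to show that $\cR\to B$ in $C^2$ on this ball as $n\to\infty$.

On the ball, the first two derivatives of $\log K$ in $Q$ have $L^p(\mu)$ norms $O(1+|x|^2)$. Apply \eqref{eq:delta} to $\|\fe\|^2$, to $\sum_ip_i^2$, and to their first two derivatives. The terms with $j=j'$ reproduce $\|b(x)\|^2$ and its derivatives, and all other terms have $j<j'$. The total error is $O((1+|x|)^4/Z)$. By \eqref{eq:N}, $Z\ge1+cn\rho(x)$ uniformly on the ball. Dominated convergence completes the proof.\qed

\end{document}
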